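# The Optimal Convergence Exponent for Smooth Concave–Convex Equilibrium Problems on High-Dimensional Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems whose bifunction is defined on the whole space, is concave in its first variable and convex in its second, and has Lipschitz partial gradients. For bounded closed convex subsets of $L^p$, $2\le p<\infty$, we give a method that reaches gap $O(p^2N^{-1/3})$ after $N$ evaluations of the bifunction and its gradient. It needs no strongly convex Bregman function. On the $d$-dimensional cube with the maximum norm, the bound becomes $O(N^{-1/3}\log^2d)$. We then show that no deterministic method can guarantee a gap of smaller order than $N^{-1/3}/\log^2N$ on the cube when $d\ge2(N+2)^2$. This lower bound extends to randomized methods with bounded queries, in a larger polynomial dimension. Thus, in dimensions that are sufficiently large powers of $N$, the optimal exponent is $1/3$. The same conclusions hold for smooth convex–concave saddle point problems.

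*2020 Mathematics Subject Classification:* 47J25, 65K15, 90C47, 90C60.

*Key words and phrases:* equilibrium problem, saddle point, Banach space, oracle complexity, Burkholder function.

## 1. Introduction

Let $E$ be a real Banach space and $C\subset E$ a nonempty, bounded, closed and convex set. Given a bifunction $g$ that vanishes on the diagonal, the Equilibrium Problem (EP) of Blum and Oettli [2] is to

$$\text{find } x^*\in C \text{ with } g(x^*,y)\ge0\quad\text{for every } y\in C. \tag{1.1}$$

The error of $x\in C$ is measured by $\operatorname{Gap}(x)=\sup_{y\in C}(-g(x,y))$, which is nonnegative and vanishes exactly at the solutions.

We consider bifunctions on $E\times E$ that are concave in $x$, convex in $y$ and have Lipschitz partial gradients. Examples are the bifunctions of smooth convex minimization, of affine monotone variational inequalities and of smooth convex–concave zero-sum games.

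Oyewole, Jolaoso and Aremu [14] proposed a Popov-type Bregman projection method for pseudomonotone EPs in reflexive Banach spaces. Their analysis assumes a Lipschitz diagonal subgradient and a strongly convex Bregman function. For monotone variational inequalities, such a function also gives the rate $O(1/N)$ of the mirror-prox method [11]. That rate is optimal in high-dimensional Euclidean spaces [13].

Strong convexity, however, restricts the space. An infinite-dimensional $L^p$ with $p>2$ carries no strongly convex function that is bounded on bounded sets [3]. One can use $\|\cdot\|^p$ instead, as in [6, 18], but the mirror-prox analysis then gives the rate $N^{-2/p}$, which degenerates as $p\to\infty$.

In the limiting case of a cube with the maximum norm, two special problems are known to behave well. For smooth convex minimization, the Frank–Wolfe method [9] has rate $1/N$, and Guzmán and Nemirovski [10] proved this optimal up to a logarithm. For bilinear games between a box and a simplex, Sherman [15] obtained the rate $1/N$ up to logarithms. This raises the question of the best rate for general smooth concave–convex bifunctions in the same geometry.

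We show that the exponent is $1/3$. Let $L$ be the Lipschitz constant of the partial gradients. Let $\mathcal E_N$ be the smallest worst-case gap that a deterministic method can guarantee on $[-R,R]^d$ with $N$ evaluations of $g$ and its gradient. For $N\ge6$ and $d\ge2(N+2)^2$, Theorem 4.1 states that

$$\frac{c\,LR^2}{N^{1/3}\log^2N}\ \le\ \mathcal E_N\ \le\ \frac{K\,LR^2\log^2d}{N^{1/3}}, \tag{1.2}$$

where $c,K>0$ are absolute constants. The upper bound comes from a dimension-free rate $O(p^2N^{-1/3})$ in $L^p$, whose exponent improves on $2/p$ for $p>6$. Only evaluations are counted, and they may be made outside $C$. The upper bound uses the concave–convex structure and does not cover general pseudomonotone bifunctions. A different benefit of saddle structure, in Euclidean spaces, was found by Shugart and Altschuler [16].

Our method keeps two Frank–Wolfe trajectories of the maximizing player and advances one at a time. The minimizing player responds through Burkholder's function [4], which is concave in the gradient of each trajectory separately. The use of Burkholder functions to design algorithms is due to Foster, Rakhlin and Sridharan [8], in online learning. The outer loop is a contracting-point scheme in the sense of Doikov and Nesterov [7].

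For the lower bound, we construct a bifunction that reveals one coordinate per evaluation along a chain of length $n$, with Lipschitz constant only $O(n^{1/3}\log^2n)$. The construction uses the tilted and smoothed maxima of [12, 10] as ingredients. The passage from a chain to an oracle bound is standard [12, 19, 5].

Section 2 collects the tools. Section 3 contains the algorithm, its rate and the lower bound. Section 4 applies them to equilibrium problems and games on cubes, and Section 5 concludes.

## 2. Preliminaries

The letters $c$ and $K$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the norms of both $E$ and $E^*$, and $t_+=\max\{t,0\}$.

We work with functions $H:E\times E\to\mathbb R$ that satisfy the following conditions:

- **(A1)** $H(\cdot,y)$ is convex and $H(x,\cdot)$ is concave for all $x,y\in E$.
- **(A2)** $H$ is differentiable, and for $G=\nabla_xH$ and $G=\nabla_yH$,
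$$\|G(x,y)-G(x',y')\|\le L(\|x-x'\|+\|y-y'\|).$$

For nonempty, bounded, closed and convex sets $X,Y\subset E$, the task is to minimize
$$W(x)=\sup_{y\in Y}H(x,y)$$
over $X$. Problem (1.1) is the case $H=-g$ and $X=Y=C$. In that case $W=\operatorname{Gap}$, and if $E$ is reflexive, the minimax theorem [17] gives $\min_CW=0$.

**Definition 2.1.** A *call* at $(x,y)\in E\times E$ returns $H(x,y)$, $\nabla_xH(x,y)$ and $\nabla_yH(x,y)$. An *$N$-call method* knows $X$, $Y$ and $L$, makes at most $N$ adaptively chosen calls, and returns a point $\hat x\in X$.

In the next two lemmas, $2\le p<\infty$ and $r=p/(p-1)\in(1,2]$.

**Lemma 2.2.** ([1]) *For all $x,y\in L^p$,*
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\le\|x\|^2+(p-1)\|y\|^2.$$

**Lemma 2.3.** ([4]) *For $a,z\in\mathbb R$, let $b(a,z)=\big(|a|-(p-1)|z|\big)(|a|+|z|)^{r-1}$. Then*
$$r^{2-r}\,b(a,z)\ge|a|^r-(p-1)^r|z|^r,$$
*and both functions $t\mapsto b(a+t,z\pm t)$ are concave.*

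Put $b_1=\partial b/\partial a=ra(|a|+|z|)^{r-2}$, with $b_1(0,0)=0$. This is increasing in $a$, so $b$ is convex in $a$. Put $b_2=\partial b/\partial z$ for $z\ne0$, and $b_2(a,0)=0$. Differentiation gives

$$ab_1+zb_2=rb,\qquad |b_2|\le p(|a|+|z|)^{r-1}\le p\big(|b_1|+|z|^{r-1}\big). \tag{2.1}$$

Moreover, $b_1\pm b_2$ is a supergradient at $t=0$ of $t\mapsto b(a+t,z\pm t)$. When $z=0$, this holds because $b_1$ is the mean of the two one-sided derivatives.

For $a,\zeta\in L^r$, define $B(a,\zeta)=\int b(a,\zeta)$ and $B_i(a,\zeta)=b_i(a,\zeta)\in L^p$. The function $B(\cdot,\zeta)$ is continuous and convex, with Gâteaux derivative $B_1$. Integrating, and using $1\le r^{2-r}\le2$, we obtain

$$B(a+h,\zeta\pm h)\le B(a,\zeta)+\langle h,B_1(a,\zeta)\pm B_2(a,\zeta)\rangle\qquad(h\in L^r), \tag{2.2}$$

$$tB(a,\zeta)\ge\tfrac12\|a\|^r-3p^r\|\zeta\|^r\qquad(1\le t\le3). \tag{2.3}$$

The last lemma is a saddle version of the duality between strong convexity and smoothness. A function $S$ of two variables is called *skew* if $S(w,w')=-S(w',w)$.

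**Lemma 2.4.** *Let $\Omega$ be a compact convex subset of a finite-dimensional space, and let $T$ be a linear map from that space to $\mathbb R^n$. Let $S$ be continuous and skew on $\Omega\times\Omega$. Suppose that*

$$S(tw_1+(1-t)w_2,w')\le tS(w_1,w')+(1-t)S(w_2,w')-\frac{t(1-t)}{2L_0}\|T(w_1-w_2)\|_1^2 \tag{2.4}$$

*for all $w_1,w_2,w'\in\Omega$ and $t\in[0,1]$. Then*

$$H_0(x,y)=\max_{w\in\Omega}\min_{w'\in\Omega}\big\{\langle Tw,x\rangle-\langle Tw',y\rangle-S(w,w')\big\} \tag{2.5}$$

*is skew and satisfies (A1) and (A2) on $\ell_\infty^n$ with constant $L_0$. At any saddle point $(w,w')$ of (2.5), we have $\nabla_xH_0(x,y)=Tw$ and $\nabla_yH_0(x,y)=-Tw'$.*

*Proof.* By the minimax theorem, saddle points exist and the two extrema can be exchanged. This gives skewness and (A1). It also shows that $Tw$ is a subgradient in $x$ and $-Tw'$ is a supergradient in $y$.

At a saddle point, $w$ minimizes $S(\cdot,w')-\langle T\cdot,x\rangle$ and $w'$ minimizes $S(\cdot,w)-\langle T\cdot,y\rangle$. Take saddle points $(w_i,w_i')$ for $(x_i,y_i)$, $i=1,2$. By (2.4),
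$$S(w_2,w_1')-S(w_1,w_1')+\langle T(w_1-w_2),x_1\rangle\ge\frac1{2L_0}\|T(w_1-w_2)\|_1^2.$$
Add the three analogous inequalities for the other minimizers. The terms in $S$ cancel by skewness, leaving
$$\|T(w_1-w_2)\|_1^2+\|T(w_1'-w_2')\|_1^2\le L_0\big(\langle T(w_1-w_2),x_1-x_2\rangle+\langle T(w_1'-w_2'),y_1-y_2\rangle\big).$$
Hence $Tw$ and $Tw'$ satisfy the Lipschitz bound in (A2). A convex function with a continuous selection of subgradients is differentiable, which completes the proof. $\square$

## 3. Main Results

### 3.1. The algorithm and its rate

Let $E=L^p(\mu)$ with $2\le p<\infty$. Assume (A1) and (A2), and let $X$ and $Y$ have diameter at most $D$. After rescaling, we take $L=D=1$.

The method runs in cycles. In cycle $k$, we translate the first variable so that the current point $x_k$ is the origin, and put
$$s=\frac2{k+2},\qquad Z=sX,\qquad\kappa=24p^2s,\qquad\tau=2s\kappa^{1-r}.$$
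Thus $0\in Z\subset X$, and $\|u\|\le s$ for $u\in Z$. For $\chi\in E^*$, let $h_Z(\chi)=\max_{u\in Z}\langle-\chi,u\rangle\ge0$.

A *state* consists of two triples $(y^i,\xi^i,\lambda^i)$, $i\in\{+,-\}$, with $y^i\in Y$ and

$$\xi^i=\nabla_xH(z^i,y^i),\qquad\lambda^i=H(z^i,y^i)-\langle\xi^i,z^i\rangle \tag{3.1}$$

for some $z^i\in E$. By convexity,

$$\lambda^i+\langle\xi^i,x\rangle\le H(x,y^i)\qquad(x\in E). \tag{3.2}$$

For a state, write
$$\bar\lambda=\frac{\lambda^++\lambda^-}2,\quad\bar\xi=\frac{\xi^++\xi^-}2,\quad\zeta=\frac{\xi^+-\xi^-}2,\quad\eta=\frac{y^+-y^-}2,$$
and define

$$\Phi=\bar\lambda-\min_{\chi\in E^*}\big\{\tau B(\bar\xi-\chi,\zeta)+h_Z(\chi)\big\}. \tag{3.3}$$

The minimum is attained, because the function is continuous, convex and, by (2.3), coercive. Computing it requires no call.

**Algorithm 3.1.** Two-trajectory method

**Initialization:** Choose $x_0\in X$ and set $k=0$.

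**Iterative step:** Given $x_k$, use the coordinates and parameters above.

*Step 1.* Take any $y\in Y$, and let $y^0$ maximize $\langle\nabla_yH(0,y),\cdot\rangle$ over $Y$. Form the state with $y^\pm=y^0$ and $z^\pm=0$.

*Step 2.* Put $m=\lceil s^{-2}\rceil$. For $t=0,\dots,m-1$, set $\beta=8/(t+8)$ and do the following.

(a) Let $\chi$ attain the minimum in (3.3), and put
$$a=\bar\xi-\chi,\qquad\bar x_t=-\tau B_1(a,\zeta),\qquad x^\pm=\bar x_t\mp\tau B_2(a,\zeta).$$

(b) Evaluate $q^\pm=\nabla_yH(x^\pm,y^\pm)$, and let $v$ maximize $\langle q^++q^-,\cdot\rangle$ over $Y$.

(c) Form two candidate states. Candidate $i$ replaces $y^i$ by $y^i+\beta(v-y^i)$ and $z^i$ by $x^i$, and recomputes $\xi^i,\lambda^i$ by (3.1). It leaves the other triple unchanged.

(d) Keep a candidate with the largest value of $\Phi-\frac12\|\eta\|^2$.

*Step 3.* Let $x_{k+1}$ be the mean of $\bar x_0,\dots,\bar x_{m-1}$ with weights proportional to $t+7$, and undo the translation.

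**Stopping criterion:** Return $x_{k+1}$ if the remaining calls do not allow another cycle. Otherwise increase $k$ by one and repeat.

**Remark 3.2.** Optimality of $\chi$ means that $\tau B_1(a,\zeta)\in\partial h_Z(\chi)$. Equivalently,

$$\bar x_t\in Z,\qquad\langle\chi,\bar x_t\rangle=-h_Z(\chi). \tag{3.4}$$

Hence every $x_k$ belongs to $X$, although the points $x^\pm$ need not. A cycle uses $4m+2$ calls.

Put $W_Z=\min_ZW$ and $\varepsilon_0=7s\kappa=168p^2s^2$. For a state with minimizer $\chi$, and $a=\bar\xi-\chi$, define
$$\Phi_\alpha=\bar\lambda-\alpha\tau B(a,\zeta)-h_Z(\chi),$$
so that $\Phi_1=\Phi$. The first lemma says that these numbers are approximate lower bounds for $W_Z$.

**Lemma 3.3.** *For every state and every $\alpha\in[1,3]$,*
$$\Phi_\alpha\le W_Z+\varepsilon_0+\tfrac12\|\eta\|^2.$$

*Proof.* Let $u\in Z$ and $z\in E$. By (3.2) and (A2),
$$\lambda^\pm+\langle\xi^\pm,u\pm z\rangle\le H(u,y^\pm)\pm\langle\nabla_xH(u,y^\pm),z\rangle+\tfrac12\|z\|^2.$$
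Averaging the two inequalities gives
$$\bar\lambda+\langle\bar\xi,u\rangle+\langle\zeta,z\rangle\le W(u)+\|\eta\|\|z\|+\tfrac12\|z\|^2\le W(u)+\tfrac12\|\eta\|^2+\|z\|^2.$$
Optimizing over $z$, we get

$$\bar\lambda+\langle\bar\xi,u\rangle\le W(u)+\tfrac12\|\eta\|^2-\tfrac14\|\zeta\|^2. \tag{3.5}$$

Next, $-h_Z(\chi)\le\langle\chi,u\rangle\le\langle\bar\xi,u\rangle+s\|a\|$. Together with (2.3), this yields
$$\Phi_\alpha-\bar\lambda-\langle\bar\xi,u\rangle\le s\kappa\left[\frac{\|a\|}\kappa-\Big(\frac{\|a\|}\kappa\Big)^r+6\Big(\frac{p\|\zeta\|}\kappa\Big)^r\right]\le7s\kappa+\tfrac14\|\zeta\|^2.$$
The last step uses $t-t^r\le1$ and $t^r\le1+t^2$ for $t\ge0$. Add (3.5) and minimize over $u$. $\square$

It follows that
$$\mathcal D=W_Z+\varepsilon_0+\tfrac12\|\eta\|^2-\Phi$$
is nonnegative for every state. Let $\mathcal D_t$ be its value after $t$ repetitions of Step 2.

**Lemma 3.4.** *For $0\le t<m$ and $\beta=8/(t+8)$,*

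$$\mathcal D_{t+1}\le\Big(1-\frac\beta4\Big)\mathcal D_t-\frac\beta2\big(W(\bar x_t)-W_Z-\varepsilon_0\big)+\frac{(p+1)\beta^2}8. \tag{3.6}$$

*Proof.* Mark the quantities of candidate $i$ by the superscript $(i)$. Let $\tilde y^i,\tilde\xi^i,\tilde\lambda^i$ be its new triple, and put $h=\frac12(\tilde\xi^i-\xi^i)$. This candidate replaces $(\bar\xi,\zeta)$ by $(\bar\xi+h,\zeta\pm h)$, with the sign $i$.

Use the old $\chi$ as a trial point in (3.3) and apply (2.2). This gives
$$2(\Phi^{(i)}-\Phi)\ge\tilde\lambda^i-\lambda^i+\langle\tilde\xi^i-\xi^i,x^i\rangle=H(x^i,\tilde y^i)-\ell^i,$$
where $\ell^i=\lambda^i+\langle\xi^i,x^i\rangle$. By (A2),
$$H(x^i,\tilde y^i)\ge H(x^i,y^i)+\beta\langle q^i,v-y^i\rangle-\tfrac12\beta^2.$$
Since $H(x^i,y^i)\ge\ell^i$ and $\beta\le1$, we obtain

$$2(\Phi^{(i)}-\Phi)\ge\beta\big[H(x^i,y^i)+\langle q^i,v-y^i\rangle-\ell^i\big]-\tfrac12\beta^2. \tag{3.7}$$

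The choice of $v$ and (A1) imply
$$\tfrac12\sum_i\big[H(x^i,y^i)+\langle q^i,v-y^i\rangle\big]\ge\sup_{y\in Y}\tfrac12\sum_iH(x^i,y)\ge W(\bar x_t).$$
By (3.4) and the identity in (2.1),
$$\tfrac12(\ell^++\ell^-)=\bar\lambda+\langle\chi,\bar x_t\rangle-\tau\langle a,B_1\rangle-\tau\langle\zeta,B_2\rangle=\Phi_r.$$
Now $\Phi_r=\frac12(\Phi+\Phi_{2r-1})$ and $1\le2r-1\le3$. Lemma 3.3 therefore gives
$$\Phi_r\le W_Z+\varepsilon_0+\tfrac12\|\eta\|^2-\tfrac12\mathcal D_t.$$
Averaging (3.7) over $i$, we find

$$\tfrac12\sum_i\Phi^{(i)}-\Phi\ge\frac\beta2\Big(W(\bar x_t)-W_Z-\varepsilon_0-\tfrac12\|\eta\|^2+\tfrac12\mathcal D_t\Big)-\frac{\beta^2}4. \tag{3.8}$$

Both candidates use the same $v$, so
$$\eta^{(\pm)}=\Big(1-\frac\beta2\Big)\eta\pm\frac\beta2\Big(v-\frac{y^++y^-}2\Big).$$
Lemma 2.2 yields

$$\tfrac12\sum_i\|\eta^{(i)}\|^2\le\Big(1-\frac\beta2\Big)\|\eta\|^2+\frac{(p-1)\beta^2}4. \tag{3.9}$$

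By (3.8) and (3.9), the mean of $\mathcal D^{(+)}$ and $\mathcal D^{(-)}$ is at most the right side of (3.6). Step 2(d) keeps the smaller of the two. $\square$

**Theorem 3.5.** *Let $E=L^p(\mu)$ with $2\le p<\infty$, and let $H$ satisfy (A1) and (A2). Let $X,Y\subset E$ be nonempty, closed and convex, with diameter at most $D$. Then Algorithm 3.1 gives*
$$W(x_k)-\min_XW\le\frac{1760\,p^2LD^2}{k+2}\qquad(k\ge1),$$
*and computes $x_k$ with at most $Kk^3$ calls. Consequently, $N\ge6$ calls give error at most $Kp^2LD^2N^{-1/3}$. Every call $(x,y)$ satisfies $y\in Y$ and $\operatorname{dist}(x,X)\le5pD$.*

*Proof.* Take $L=D=1$ and consider one cycle. Step 1, concavity and (A2) give $H(0,y^0)\ge W(0)-\frac12$. Put $\xi^0=\nabla_xH(0,y^0)$, and let $u$ minimize $\langle\xi^0,\cdot\rangle$ over $Z$. The trial point $\chi=\xi^0$ shows that initially
$$\Phi\ge H(0,y^0)+\langle\xi^0,u\rangle.$$
By (A2), $W(u)\le W(0)+\langle\xi^0,u\rangle+s+\frac12s^2$. Hence $\mathcal D_0\le2+\varepsilon_0$.

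Multiply (3.6) by $(t+7)(t+8)$ and sum over $t$. Since $1-\beta/4=(t+6)/(t+8)$ and $\mathcal D_m\ge0$, we get
$$\sum_{t<m}4(t+7)\big(W(\bar x_t)-W_Z-\varepsilon_0\big)\le42(2+\varepsilon_0)+12pm.$$
The weights on the left sum to $2m^2+26m\ge\max\{2m^2,28\}$. By convexity of $W$,
$$W(x_{k+1})\le W_Z+\tfrac52\varepsilon_0+\frac{42}{m^2}+\frac{6p}m\le W_Z+440p^2s^2.$$

Also $W_Z\le(1-s)W(x_k)+s\min_XW$. Thus $e_k=W(x_k)-\min_XW$ satisfies
$$e_{k+1}\le\frac k{k+2}\,e_k+\frac{1760p^2}{(k+2)^2}.$$
The error bound follows by induction, because $(k+1)(k+3)\le(k+2)^2$. Cycle $k$ uses $O((k+2)^2)$ calls, and the first cycle uses six.

It remains to locate the calls. Within a cycle, suppose that $\|z^\pm\|\le5p$, as is true initially. Then (A2) gives $\|\zeta\|\le6p$. By (2.1) and $\|\bar x_t\|\le s$,
$$\|\tau B_2\|\le p\big(s+2s(\|\zeta\|/\kappa)^{r-1}\big)\le3ps+\frac{\|\zeta\|}{12p}\le3p+\tfrac12.$$
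Hence $\|x^\pm\|\le5p$, and the bound persists. $\square$

### 3.2. The lower bound

Fix $n\ge3$, and put
$$\Lambda=\log n,\qquad\gamma=\frac1\Lambda,\qquad M=n^{2/3},\qquad\sigma=\frac1{1280\,n^{1/3}}.$$
Let $\delta$ be the power of $2$ in $\big(\frac1{128n},\frac1{64n}\big]$, and put $\theta=\delta/(25n)$. The letter $A$ runs over the *scales* $\delta,2\delta,4\delta,\dots,1$. There are at most $K\Lambda$ scales, and their sum is less than $2$.

For $u\in\mathbb R^n$, write $m(u)=\sum_ju_j$, and let $\Delta=\{u\in\mathbb R_+^n:m(u)\le1\}$. Capital letters denote tail sums: $U_j=\sum_{i>j}u_i$, and likewise $V_j$ for $v$ and $\Pi_j^A$ for $\pi^A$.

The basic game on $\Delta\times\Delta$ is
$$\Gamma(u,v)=\tfrac12\sum_{i,j}\operatorname{sgn}(j-i)u_jv_i+\varphi(u)-\varphi(v),\qquad\varphi(u)=\tfrac14m(u)^2-\tfrac14m(u)+\delta\sum_jju_j.$$
We must add strong convexity without spreading mass onto coordinates that a method has not yet reached. For this purpose, define
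$$e_j^A(u)=\sum_{i\le j}\big(u_i^{1+\gamma}-2u_i\big)+\Big(\sum_{i>j}\big(u_i^{1+\gamma}+u_i\big)-150A\Big)_+\qquad(1\le j\le n).$$
This function adds curvature up to the index $j$. Beyond $j$, it adds curvature only when the remaining mass is at least of order $A$. On $\Delta$,

$$0\le e_j^A(u)-e_{j'}^A(u)\le4U_j\qquad(j<j'). \tag{3.10}$$

The opponent chooses the index $j$ at each scale. Let $\mathcal P$ be the set of families $\pi=(\pi^A)_A$ of probability vectors in $\mathbb R^n$. Define
$$f_\pi(u)=\delta\sum_iu_i^{1+\gamma}+\sum_AA\sum_j\pi_j^Ae_j^A(u),\qquad(P\pi)_j=\sum_AA\Big(-10\pi_j^A+\frac{\Pi_j^A}M\Big),$$
$$\psi(\pi^A)=\sum_j\Big((\pi_j^A)^{1+\gamma}+\tfrac12(\Pi_j^A)^2+3j\pi_j^A\Big),\qquad\Theta(\pi)=\frac1M\sum_AA^2\psi(\pi^A).$$
Finally, let $\Omega=\Delta\times\mathcal P$. For $w=(u,\rho)$ and $w'=(v,\pi)$ in $\Omega$, put
$$Tw=-u+\sigma P\rho,\qquad S(w,w')=\Gamma(u,v)+\sigma\big(f_\pi(u)-f_\rho(v)+\Theta(\rho)-\Theta(\pi)\big).$$
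The function $S$ is continuous and skew. Let $H_0$ be given by (2.5).

**Lemma 3.6.** *Condition (2.4) holds with $L_0=Kn^{1/3}\Lambda^2$.*

*Proof.* By continuity, it suffices to bound second derivatives from below along segments on which all coordinates are positive.

The function $f_\pi$ is an average of functions
$$f(u)=\delta\sum_iu_i^{1+\gamma}+\sum_AAe_{j_A}^A(u)$$
with fixed indices $j_A$. At a point $u$, say that $A$ *covers* $i$ if $i\le j_A$ or if the positive part in $e_{j_A}^A(u)$ is nonzero. The indices not covered by $A$ have total mass at most $150A$.

Let $t_i$ be the largest scale that covers $i$, with $t_i=\delta$ if there is none. The second derivative of $f$ in direction $h$, in the sense of distributions, is at least
$$\gamma\sum_it_iu_i^{\gamma-1}h_i^2.$$
Indices with $t_i=A<1$ are not covered by $2A$, so their total mass is at most $300A$. This bound also holds for $A=1$. By Hölder's inequality,
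$$\sum_{i:\,t_i=A}u_i^{1-\gamma}\le n^\gamma(300A)^{1-\gamma}\le300A(n/\delta)^\gamma\le KA.$$
Thus $\sum_iu_i^{1-\gamma}/t_i\le K\Lambda$. By the Cauchy–Schwarz inequality, the second derivative of $f$, and hence of $f_\pi$, is at least

$$\frac{\|h\|_1^2}{K\Lambda^2}. \tag{3.11}$$

Next, let $z=(z^A)_A$ be a direction for $\rho$, with tail sums $Z^A$. Since $\sum_j(\rho_j^A)^{1-\gamma}\le n^\gamma=e$, the second derivative $\psi_A''$ of $\psi$ in direction $z^A$ satisfies
$$\psi_A''\ge\frac{\|z^A\|_1^2}{e\Lambda}+\frac{\|Z^A\|_1^2}n.$$
Using $n\le M^2$, we obtain

$$\|Pz\|_1^2\le\Big(\sum_AA\big(10\|z^A\|_1+\|Z^A\|_1/M\big)\Big)^2\le K\Lambda^2\sum_AA^2\psi_A''=K\Lambda^2M\,\Theta''. \tag{3.12}$$

For fixed $(v,\pi)$, the function $\Gamma(\cdot,v)$ is convex and $f_\rho(v)$ is affine in $\rho$. By (3.11) and (3.12), $\|{-h}+\sigma Pz\|_1^2$ is therefore at most $K\Lambda^2(\sigma^{-1}+\sigma M)$ times the second derivative of $S(\cdot,w')$ in direction $(h,z)$. Since $\sigma^{-1}+\sigma M\le Kn^{1/3}$, the lemma follows. $\square$

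The next lemma shows that each call reveals at most one new coordinate.

**Lemma 3.7.** *Let $1\le k\le n$, and suppose that $|x_j|,|y_j|\le\theta$ for all $j\ge k$. Then $\nabla_xH_0(x,y)$ and $\nabla_yH_0(x,y)$ vanish in all coordinates $j>k$.*

*Proof.* Let $((u,\rho),(v,\pi))$ be a saddle point of (2.5). By Lemma 2.4, it is enough to show that $u$, $v$ and all $\pi^A,\rho^A$ are supported on $\{1,\dots,k\}$. The problem is symmetric under the exchange $(x,u,\rho)\leftrightarrow(y,v,\pi)$.

*Step 1: the vectors $\pi^A$ and $\rho^A$.* The probability vector $\pi^A$ maximizes $\sum_j\pi_j^As_j^A-\frac AM\psi(\pi^A)$, where
$$s_j^A=e_j^A(u)-10y_j+\frac1M\sum_{i<j}y_i.$$
We have $\partial_j\psi=(1+\gamma)(\pi_j^A)^\gamma+\sum_{i<j}\Pi_i^A+3j$. Hence
$$1\le\partial_{j'}\psi-\partial_j\psi\le6(j'-j)\qquad(j<j').$$
For $j<j'$, optimality gives

$$\pi_{j'}^A>0\ \Rightarrow\ s_{j'}^A-s_j^A\ge\frac AM,\qquad\quad\pi_j^A>0\ \Rightarrow\ s_{j'}^A-s_j^A\le\frac{6A(j'-j)}M. \tag{3.13}$$

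If $j'>k$, then (3.10) shows that
$$s_{j'}^A-s_k^A\le20\theta+\frac{n\theta}M\le\frac{21n\theta}M<\frac AM.$$
Thus $\pi_{j'}^A=0$. By symmetry, $\rho_{j'}^A=0$.

*Step 2: optimality of $u$ and $v$.* The point $u$ minimizes $\langle\cdot,x\rangle+\Gamma(\cdot,v)+\sigma f_\pi$ over $\Delta$, and $v$ solves the symmetric problem. Extend $f_\pi$ and $f_\rho$ to $\mathbb R^n$ by reading $u_i^{1+\gamma}$ as $|u_i|^{1+\gamma}$. Put
$$\lambda=\tfrac14-\tfrac12\big(m(u)+m(v)\big).$$
There are $a\in\sigma\partial f_\pi(u)$, $b\in\sigma\partial f_\rho(v)$ and $\nu,\nu'\ge0$ such that

$$x_j+\delta j+a_j-V_j-\tfrac12v_j+\nu\ge\lambda,\quad\text{with equality if }u_j>0, \tag{3.14}$$

$$y_j+\delta j+b_j-U_j-\tfrac12u_j+\nu'\ge\lambda,\quad\text{with equality if }v_j>0. \tag{3.15}$$

Here $\nu=0$ if $m(u)<1$, and $\nu'=0$ if $m(v)<1$.

Call a scale $A$ *active* if some $j$ with $\pi_j^A>0$ satisfies $\sum_{i>j}(u_i^{1+\gamma}+u_i)\ge150A$, or if the same holds for $(\rho,v)$. Let $A_*$ be the largest active scale, with $A_*=\delta$ if there is none.

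The $i$-th coordinate of a subgradient of $e_j^A$ is nonpositive for $i\le j$. For $i>j$ it lies in $[0,3]$, and it vanishes when the sum inside the positive part is below $150A$. With Step 1, this gives

$$a_i,b_i\ge0\quad(i>k),\qquad a_i,b_i\le\sigma\Big(2\delta+3\sum_{A\text{ active}}A\Big)\le8\sigma A_*\quad(1\le i\le n). \tag{3.16}$$

*Step 3: bounds on the tails.* Suppose, for a contradiction, that the largest index $l$ with $u_l+v_l>0$ exists and exceeds $k$. By symmetry, assume $u_l>0$. We claim that

$$\tfrac12V_j\le x_j+a_j-\tfrac12\delta,\qquad\tfrac12U_j\le y_j+b_j-\tfrac12\delta\qquad(j<l). \tag{3.17}$$

Compare (3.14) at $j$ and at $l$. Since $x_l\ge-\theta$ and $a_l\ge0$,
$$V_j-\tfrac12v_l\le x_j+a_j-\delta+\theta.$$
As $v_l\le V_j$, the first inequality of (3.17) follows. If $v_l>0$, the second follows in the same way from (3.15).

If $v_l=0$, equality in (3.14) gives $\lambda\ge\delta l-\theta>0$. Then $m(v)<1$, so $\nu'=0$. Now (3.15) gives $U_j\le y_j+b_j-\delta+\theta$, and the claim holds in this case too.

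*Step 4: no scale is active.* Put $A=A_*$, and take $j$ with $\pi_j^A>0$. Then $j\le k<l$, so (3.16) and (3.17) yield
$$U_j\le2(y_j+A).$$
Suppose that $y_j>6A$. Since $y_k\le\theta$, there is a first index $j'\in(j,k]$ with $y_{j'}\le6A$. By (3.10),
$$s_{j'}^A-s_j^A\ge-4U_j+10(y_j-6A)+\frac{6A(j'-j)}M.$$
The second implication in (3.13) now gives $10(y_j-6A)\le8(y_j+A)$, that is, $y_j\le34A$.

Thus $y_j\le34A$ in every case, and
$$\sum_{i>j}\big(u_i^{1+\gamma}+u_i\big)\le2U_j\le140A.$$
The same argument applies to $(\rho,v,x)$. Hence $A_*$ is not active, which means that no scale is active.

By (3.16), we now have $a_{l-1}\le2\sigma\delta$. Since $l-1\ge k$, inequality (3.17) gives
$$0\le\tfrac12V_{l-1}\le\theta+2\sigma\delta-\tfrac12\delta<0.$$
This contradiction proves the lemma. $\square$

**Lemma 3.8.** *Let $\mathbf 1=(1,\dots,1)$. If $\|x\|_1\le n$ and $|x_n|\le\theta$, then $H_0(x,\mathbf 1)\ge1/32$.*

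*Proof.* In (2.5), choose $u=(0,\dots,0,\frac12)$ and let every $\rho^A$ be the unit mass at $n$. Let $(v,\pi)\in\Omega$ be arbitrary. Then $\Gamma(u,v)\le\frac12m(v)-\frac1{16}+\frac12\delta n$, so
$$-\langle u,x\rangle+\langle v,\mathbf 1\rangle-\Gamma(u,v)\ge\frac1{16}-\frac\theta2-\frac{\delta n}2\ge\frac3{64}.$$
For the remaining terms, $|e_j^A|\le2$ and $\psi(\rho^A)\le4n$ give
$$f_\pi(u)+\langle P\pi,\mathbf 1\rangle-\Theta(\pi)\le5+\frac{2n}M,$$
$$f_\rho(v)+\langle P\rho,x\rangle-\Theta(\rho)\ge-4-20\theta-\frac{2n}M-\frac{6n}M.$$
Their contribution to (2.5) is therefore at least $-20\sigma n/M=-1/64$. $\square$

**Theorem 3.9.** *Let $2\le p\le\infty$, $L,R>0$, $N\ge1$ and $n=N+2$. Let $X=Y=C$ be the ball of radius $R$ about the origin in $\ell_p^d$, where $d=\infty$ is allowed if $p<\infty$.*

*(i) If $d\ge2n^2$, then for every deterministic $N$-call method there is a skew function $H$ satisfying (A1) and (A2) such that*

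$$W(\hat x)-\min_CW\ge\frac{c\,LR^2}{n^{1/3+2/p}\log^2n}. \tag{3.18}$$

*(ii) Let $\omega\ge1$ and $d\ge K\omega^2n^6\log n$. For every randomized $N$-call method whose calls lie in $\omega C\times\omega C$, there is such a function for which (3.18) holds in expectation.*

*Proof.* By rescaling, we may assume $L=L_0$ and $R=n^{1/p}$. It then suffices to bound the error from below by an absolute constant.

Let $\phi_1,\dots,\phi_n$ be norm-one functionals supported on disjoint finite blocks of coordinates. Put
$$Qx=(\phi_j(x))_{j=1}^n,\qquad H(x,y)=H_0(Qx,Qy).$$
Since $\|Qx\|_\infty\le\|Qx\|_p\le\|x\|$, the function $H$ is skew and satisfies (A1) and (A2). In particular, $\min_CW=0$. Moreover, $\mathbf 1\in Q(C)$ and $\|Qx\|_1\le n$ on $C$. Lemma 3.8 gives

$$W(x)\ge\frac1{32}\quad\text{whenever }x\in C\text{ and }|\phi_n(x)|\le\theta. \tag{3.19}$$

(i) Use blocks of size $2n$, and choose the functionals during the run. When the method makes its $t$-th call $(x^t,y^t)$, choose $\phi_t$ to annihilate $x^1,y^1,\dots,x^t,y^t$. After the output is produced, choose $\phi_{N+1}$ and $\phi_{N+2}$ to annihilate all queried points and $\hat x$. Each choice involves fewer than $2n$ linear conditions, so it is possible.

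With these choices, $Qx^t$ and $Qy^t$ vanish in all coordinates $j\ge t$. By Lemma 3.7, the answer to call $t$ depends only on $\phi_1,\dots,\phi_t$. It can therefore be given before the later functionals are chosen, and it agrees with the final $H$. Since $\phi_n(\hat x)=0$, (3.19) applies.

(ii) Let $J_t$ be the map that sets the coordinates $j>t$ to zero. On the convex set
$$\{(x,y):|x_j|,|y_j|\le\theta\text{ for all }j\ge t\},$$
Lemma 3.7 shows that $H_0(x,y)=H_0(J_tx,J_ty)$. The gradients of these two functions agree in the interior of this set, and by continuity on all of it.

Use blocks of size $d_0=\lceil K\omega^2n^5\log n\rceil$. Let each $\phi_j$ be a normalized vector of independent random signs on its block. Consider a simulated run in which call $t$ is answered using $H_0(J_tQ\,\cdot,J_tQ\,\cdot)$. In this run, call $t$ is independent of $\phi_t,\dots,\phi_n$, and the output is independent of $\phi_n$.

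For a fixed $x$ with $\|x\|\le\omega R$, Hoeffding's inequality and $R^2\le n$ give
$$\Pr\big(|\phi_j(x)|>\theta\big)\le2\exp\Big(-\frac{\theta^2d_0}{2\omega^2n}\Big).$$
We have $\theta\ge1/(3200n^2)$. Hence, for a suitable $K$, a union bound shows that with probability at least $1/2$,
$$|\phi_n(\hat x)|\le\theta\quad\text{and}\quad|\phi_j(x^t)|,|\phi_j(y^t)|\le\theta\quad(1\le t\le N,\ j\ge t).$$
On this event, the simulated and true runs coincide and (3.19) applies. Since $W\ge0$ on $C$, the mean error over the signs and the method's randomness is at least $1/64$. Some fixed choice of signs therefore gives expected error at least $1/64$. $\square$

## 4. Application

We now return to (1.1). Let $\mathcal G(L)$ be the class of bifunctions $g$ on $E\times E$ such that $g(x,x)=0$ for all $x$ and $-g$ satisfies (A1) and (A2). Define
$$\mathcal E_N=\inf\ \sup_{g\in\mathcal G(L)}\operatorname{Gap}(\hat x),$$
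where the infimum is over deterministic $N$-call methods.

**Theorem 4.1.** *Let $E=\ell_\infty^d$, $C=[-R,R]^d$, $N\ge6$ and $d\ge2(N+2)^2$. Then*
$$\frac{c\,LR^2}{N^{1/3}\log^2N}\le\mathcal E_N\le\frac{K\,LR^2\log^2d}{N^{1/3}}.$$
*The upper bound holds for every $d\ge2$ and every nonempty closed convex subset of the cube. The lower bound holds already for the monotone bifunctions in $\mathcal G(L)$.*

*Proof.* For the lower bound, apply Theorem 3.9(i) with $p=\infty$ and put $g=-H$. This bifunction is skew, hence monotone, and it vanishes on the diagonal.

For the upper bound, put $p=\max\{2,\log d\}$. Then
$$\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty,\qquad\|\cdot\|_r\le\|\cdot\|_1.$$
Thus $H=-g$ satisfies (A2) on $\ell_p^d$ with the same $L$, and $C$ has diameter at most $2eR$ there. Apply Theorem 3.5 with $X=Y=C$. $\square$

**Remark 4.2.** The bifunctions in the lower bound are monotone, convex and continuous in the second variable, and have a Lipschitz diagonal gradient. Their equilibrium problems are solvable. They therefore meet conditions (A1)–(A5) imposed on the bifunction in [14].

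**Corollary 4.3.** *Let $N\ge12$ and $d\ge2(N+2)^2$. Consider zero-sum games on $C\times C$, with $C=[-R,R]^d$, whose payoff $H$ satisfies (A1) and (A2) on $\ell_\infty^d$. The smallest worst-case duality gap*
$$\max_{y\in C}H(\hat x,y)-\min_{x\in C}H(x,\hat y)$$
*that can be guaranteed deterministically with $N$ calls obeys the two bounds of Theorem 4.1, with different absolute constants.*

*Proof.* The duality gap is the sum of the two players' errors, each of which is nonnegative. Theorem 3.9(i) gives the lower bound. For the upper bound, pass to $\ell_p^d$ as above. Then apply Theorem 3.5 to $H$ and to $(y,x)\mapsto-H(x,y)$, with $\lfloor N/2\rfloor$ calls each. $\square$

**Corollary 4.4.** *Let $C$ be the ball of radius $R$ in the infinite-dimensional space $\ell_p$, $2\le p<\infty$. For $N\ge6$,*
$$\frac{c\,LR^2}{N^{1/3+2/p}\log^2N}\le\mathcal E_N\le\frac{Kp^2LR^2}{N^{1/3}}.$$
*Hence $1/3$ is the largest $\alpha$ such that $\mathcal E_N=O(N^{-\alpha})$ holds for every $p\in[2,\infty)$, even when the implied constant may depend on $p$.*

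*Proof.* Combine Theorems 3.5 and 3.9(i). If $\alpha>1/3$, choose $p$ with $1/3+2/p<\alpha$. $\square$

## 5. Conclusion

For concave–convex bifunctions with globally Lipschitz gradients, we have determined the optimal rate on cubes of dimension $d\ge2(N+2)^2$, up to a factor $O(\log^4d)$. When $d$ is a sufficiently large power of $LR^2/\varepsilon$, about $(LR^2/\varepsilon)^3$ evaluations are necessary and sufficient to reach gap $\varepsilon$. Smooth convex minimization on the same cube needs only about $LR^2/\varepsilon$.

The results do not determine the logarithmic factors or the exact exponent for a fixed $p\in(2,\infty)$. They also leave open whether the same rate is attainable when the bifunction is defined only on $C\times C$.
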